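\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,total={6in,9.1in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title[Passive observation of one equilibrium]{Determining a quadratic mean field game from a local observation of one generic equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a passive inverse problem for second-order mean field games with quadratic Hamiltonian. The running cost $F(x,m)$ is local, smooth in the state, and analytic and nondegenerate in the density. The running cost, the terminal cost and the initial distribution are all unknown. The data are the values of the density of one equilibrium in an arbitrarily small open set during an arbitrarily short time. Let the state space be a flat torus of dimension at least two, or a strictly convex reflecting domain of dimension two, three or four. If the initial density belongs to a residual set of positive Sobolev densities, which does not depend on the game, then these data determine $F$ everywhere up to an additive constant. They also determine the density at all points and times, including the initial one. On the torus the residual set is explicit, and one cusp in the initial density suffices. In a general smooth domain of dimension two to four, the conclusion holds on each component of the relative convex hull of the observed set. The proof continues the equilibrium to imaginary time, where the singularities of the initial density act as probes.
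\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Problem setup and background}

Mean field games (MFGs) were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC} to describe Nash equilibria among a continuum of identical agents. Let the state space $X$ be a flat torus or a bounded smooth domain with a reflecting wall. For the quadratic Hamiltonian, the value function $u$ and the population density $m$ solve
\begin{equation}\label{main}
\begin{cases}
-\p_tu-\Delta u+\frac12|\nabla u|^2=F(x,m) &\text{in }X\times(0,T),\\
\p_tm-\Delta m-\operatorname{div}(m\nabla u)=0 &\text{in }X\times(0,T),\\
\p_\nu u=\p_\nu m=0 &\text{on }\p X\times(0,T),\\
u(\cdot,T)=G(\cdot,m(\cdot,T)),\quad m(\cdot,0)=m_0 &\text{in }X.
\end{cases}
\end{equation}
Here $F$ is the running cost, $G$ is the terminal cost, $\nu$ is the outer normal, and $m_0$ is a probability density.

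Liu and Zhang \cite{LZ} posed the problem of recovering $F$ in a subdomain $\Omega\Subset X$ from boundary observations. In their uniqueness theorem, $F$ is analytic in $m$, the game is monotone, $G$ is fixed, and the uniform distribution is an equilibrium. One runs the game from every $m_0$ and records $u$ and $m$ on the whole boundary of $\Omega\times(0,T)$, including the faces $t=0$ and $t=T$. The difficulty they stress is the shortage of probes: the only input is $m_0$, and it has to be a probability density.

An observer of a real population has even less. The game is played once, nobody chooses $m_0$, the value function cannot be seen, and only part of the state space is in view. We therefore consider the problem
\begin{equation}\label{ip}
m|_{\omega\times I}\ \longrightarrow\ (F,m_0)
\end{equation}
for a single solution of \eqref{main}, where $\omega\subset X$ and $I\subset(0,T)$ are nonempty open sets. Some condition on $m_0$ is needed, since all costs that vanish at the uniform density share the uniform equilibrium.

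We prove uniqueness in \eqref{ip}, up to an additive constant in $F$, for generic $m_0$ of finite Sobolev regularity. The cost is assumed smooth in $x$, and analytic and nondegenerate in $m$. On a torus of dimension $n\ge2$, and in a strictly convex domain with $2\le n\le4$, any $\omega$ determines $F$ and $m_0$ on all of $X$. In an arbitrary smooth domain with $2\le n\le 4$, the density in a thin neighbourhood of $\p\Omega$ determines them in $\Omega$. The precise statement is Theorem~\ref{thm}.

\subsection{Technical developments and discussion}

Most uniqueness results for a cost $F(x,m)$ use higher-order linearization, and hence infinitely many controlled experiments. The background is the zero solution in \cite{LMZ}, the uniform distribution in \cite{LZ,RSWZ}, and an unknown stationary state in \cite{LLZ,LLo}; see also \cite{LZ2}, the monograph \cite{book} and the survey \cite{survey}. A second group of results uses one experiment and Carleman estimates \cite{Kl,IY,KLL}. These recover a coefficient depending on $x$ alone, and their data include snapshots of the solution on the whole domain.

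For the linear heat equation, a potential and the initial state can be recovered together from one passive measurement. We refer to \cite{Fe} and its references for dimension one, and to \cite{pass1,pass2} for recent work on passive measurements. The closest result we know is that of Feizmohammadi and Krupchyk \cite[Theorem 1.20]{FK} on closed manifolds. It assumes an eventually simple spectrum, a generic initial state, and an observation set satisfying a control condition and an antipodal condition. Its proof rests on an eigenfunction expansion, which is not available for \eqref{main}. For semilinear parabolic equations, \cite{LLLZ} uses a passive measurement for the initial state and active measurements for the nonlinearity.

We use no background solution, monotonicity or smallness. The argument has three parts.

First, the Hopf--Cole transformation \cite{Gu} turns \eqref{main} into a forward and a backward heat equation, whose formal resemblance to a nonlinear Schr\"odinger equation was exploited in \cite{SGU}. We continue the solution to a triangle in the complex time plane with one side on the imaginary axis. On that side the backward component has been smoothed, while the forward component solves a Schr\"odinger equation and retains the roughness of $m_0$. For generic $m_0$ it is singular at every point and in every direction.

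Second, these singularities travel along rays at infinite speed, as in \cite{La}. In doing so they measure the ray integrals of the effective potential $\frac12\p_m(mF)$, as in the high-velocity method of \cite{EW}. Replacing many inputs by one rough input is an idea found, for instance, in \cite{HLO}, where the input is known.

Third, the rays that begin and end in a small window do not determine a general function. On the torus, for example, a function of $x_1$ with mean zero that vanishes on a small ball integrates to zero over every segment with both ends in that ball. Here the nonlinearity helps, because the effective potential is itself a function of the rough density. The microlocal regularity of the ray transform \cite{Qu,SU} then forces algebraic identities between two games with the same data, and these identities imply that the games coincide locally.

The method has limitations. It needs $n\ge2$ and smoothness of $F$ in $x$, whereas \cite{LZ} assumes H\"older continuity. With a reflecting wall we take $n\le4$ to avoid higher compatibility conditions. We do not prove stability, and we do not know whether one small window determines the whole game in a nonconvex domain.

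Section~2 states the theorem. Section~3 constructs the continuation to complex time. Section~4 analyses the singularities on the imaginary axis, and Section~5 proves the theorem.

\section{Preliminaries and statement of main results}

\subsection{Notations and basic setting}

Let $n\ge2$. We fix a real number $r$ and work in one of two cases.
\begin{itemize}
\item \emph{Periodic case:} $X=\R^n/(2\pi\mathbb Z)^n$ and $r>\frac n2+1$.
\item \emph{Reflecting case:} $X\subset\R^n$ is a bounded connected open set with smooth boundary, and $\frac n2+1<r<\frac{13}4$. Thus $n\le 4$.
\end{itemize}
A domain is \emph{strictly convex} if it is convex and its boundary has positive principal curvatures. Throughout,
\[
k=r-2>0,\qquad \e=\min\Big\{\frac1{16r},\ r-\frac n2-1\Big\}.
\]

Let $P=-\Delta$, with the Neumann condition in the reflecting case, and let $\cH^\ell\subset H^\ell=H^\ell(X)$ be the domain of $P^{\ell/2}$. Then
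\[
\cH^\ell=H^\ell\quad\text{for }0\le\ell\le k+\tfrac14,\qquad \cH^r=\{v\in H^r:\p_\nu v=0\}.
\]
If $s>n/2$ and $0\le\ell\le s$, multiplication by an element of $H^s$ is bounded on $H^\ell$. This applies to $s=r-1$ and $s=r$. The $L^2$ product $\ip\cdot\cdot$ is linear in its first argument. All balls $B$ are relatively compact in $X$.

We use two consequences of Bony's calculus \cite{Bo,Ta}. Let $\kappa\in H^r$ and $g\in H^k$. In the Zygmund scale, $\kappa\in C_*^{1+\e}$ and $g\in C_*^{\e-1}$. Hence $\kappa g$ differs locally from the paraproduct $T_\kappa g$ by an element of $H^{k+1+\e}$, and the symbolic calculus for $T_\kappa$ gives the following facts, with the corresponding bounds.
\begin{itemize}
\item[(B1)] On the torus, the commutator of $\kappa$ with a Fourier multiplier whose symbol is in $S^0$ maps $H^k$ to $H^{k+1}$.
\item[(B2)] If $g$ is microlocally in $H^{k+1+\e}$ at a point of $X\times(\R^n\setminus0)$, so is $\kappa g$.
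\end{itemize}

\subsection{Admissible classes}

\begin{defi}
We write $F\in\mathcal A$ if, for some complex neighbourhood $\mathcal U$ of $(0,\infty)$, the function $F$ is smooth on $\overline X\times\mathcal U$, holomorphic in the second variable, and real on $\overline X\times(0,\infty)$. We call $F$ \emph{nondegenerate} if there is no ball $B$ such that $\p_m^2(mF)$ vanishes identically on $B\times(0,\infty)$.
\end{defi}

The costs $a(x)+b(x)m^\gamma$ with $\gamma>0$, and $a(x)+b(x)\log m$, are nondegenerate when $b\ne0$ on a dense set. So is every $F\in\mathcal A$ that is entire in $m$ with $\p_mF(x,1)>0$, as required in \cite{LZ}.

The initial distributions range over the Baire space
\[
\mathcal M=\Big\{m_0\in\cH^r:\ m_0>0\text{ on }\overline X,\ \int_Xm_0\,dx=1\Big\}.
\]

\begin{defi}
A \emph{regular equilibrium} for $F$ is a real solution of the first three lines of \eqref{main} such that $u,m\in C([0,T);\cH^r)\cap C^1([0,T);H^k)$ and $m(t)\in\mathcal M$ for all $t$.
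\end{defi}

No terminal condition is imposed, so $G$ is arbitrary. Classical positive solutions with $m_0\in\mathcal M$ are regular; see Remark~\ref{rmk:reg}.

We shall use a dense $G_\delta$ subset $\mathcal R\subset\mathcal M$ of \emph{rough} densities, which depends only on $X$ and $r$. In the reflecting case it is constructed in Proposition~\ref{prop:rough}. In the periodic case, $m_0\in\mathcal R$ means that
\begin{equation}\label{rough}
\sum_{j\in\mathbb Z^n\cap\mathcal C}|j|^{2r+\e}|\widehat{m_0}(j)|^2=\infty\quad\text{for every nonempty open cone }\mathcal C\subset\R^n.
\end{equation}
For example, suppose that a positive probability density is the sum of a smooth function and a localized cusp $c|x-x_*|^\alpha$, where $c\neq0$ and $\alpha>1$ is not an even integer. Its Fourier coefficients have size $|j|^{-n-\alpha}$, so it is rough when $r$ is chosen slightly below $\alpha+\frac n2$.

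\subsection{Main unique identifiability result}

For an open set $\omega\subset X$, the \emph{relative convex hull} $\widehat\omega$ is the smallest set that contains $\omega$ and contains each straight segment in $X$ whose endpoints it contains. It is open, and each of its components meets $\omega$. On the torus $\widehat\omega=X$ whenever $\omega\neq\emptyset$, because a line with rationally independent direction enters $\omega$ in both directions.

\begin{thm}\label{thm}
In the periodic or the reflecting case, let $(u_j,m_j)$ be a regular equilibrium for $F_j\in\mathcal A$, $j=1,2$. Assume that $F_1$ is nondegenerate, that $m_1(\cdot,0)\in\mathcal R$, and that
\[
m_1=m_2\quad\text{in }\omega\times I
\]
for some nonempty open sets $\omega\subset X$ and $I\subset(0,T)$. Let $Y=X$ if $X$ is the torus or is strictly convex, and otherwise let $Y$ be any connected component of $\widehat\omega$. Then there are $c_0,c_1\in\R$ such that
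\begin{align*}
F_1&=F_2+c_1 &&\text{in }Y\times(0,\infty),\\
m_1&=m_2,\qquad u_1=u_2+c_0-c_1t &&\text{in }Y\times[0,T).
\end{align*}
\end{thm}

\begin{rmk}
The second cost need not be nondegenerate, and the second initial density need not be rough. The constants cannot be removed, since
\begin{equation}\label{gauge}
(F,u,m)\mapsto(F+c_1,\ u+c_0-c_1t,\ m)
\end{equation}
preserves the equations. If the $u_j$ are continuous up to $T$, the terminal cost actually paid is also determined on $Y$ up to a constant.

In any domain, $\widehat\omega$ contains $\Omega\Subset X$ when $\omega$ is a neighbourhood of $\p\Omega$. Likewise, $n+1$ arbitrarily small windows at the vertices of a simplex in $X$ determine the game on the whole simplex.
\end{rmk}

\section{Auxiliary results on the forward problem}

For a regular equilibrium put $\phi=e^{-u/2}$ and $\psi=me^{u/2}$. Then $m=\psi\phi$, and the equations become
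\begin{equation}\label{HC}
\p_t\psi+P\psi+\tfrac12F(x,\psi\phi)\psi=0,\qquad -\p_t\phi+P\phi+\tfrac12F(x,\psi\phi)\phi=0.
\end{equation}

\begin{rmk}\label{rmk:reg}
Let $m_0\in\mathcal M$, and let $(u,m)$ be a classical solution that is continuous on $\overline X\times[0,T]$, with $m>0$. Suppose that $\psi,\phi\in C([0,T);\cH^\ell)$ for some $\ell\le k+\frac14$, as is true for $\ell=0$. The nonlinear terms in \eqref{HC} are then locally bounded in $H^\ell=\cH^\ell$. Duhamel's formula gains $\frac74$ derivatives for $\phi$, hence for $\psi(0)=m_0/\phi(0)$, and then for $\psi$. After finitely many steps we find that the solution is regular. For smooth $G=G(x)$ and small $T$, such solutions exist by a contraction argument applied to \eqref{HC}. See \cite{CP} for existence on arbitrary horizons.
\end{rmk}

Let $D\subset\mathbb C$ be the open triangle with vertices $i\delta$, $-i\delta$ and $\delta$, and let $J=(-\delta,\delta)$. A dot denotes $\p_t$.

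\begin{lem}\label{lem:ext}
Let $(u,m)$ be a regular equilibrium for $F\in\mathcal A$. For all small $\delta>0$ the following hold.
\begin{enumerate}
\item[(a)] The functions $\psi,\phi$ extend from $[0,\delta]$ to a solution of \eqref{HC} in $C(\overline D;\cH^r)$ that is holomorphic in $D$, with $\dot\psi,\dot\phi\in C(\overline D;H^k)$. The extension is uniformly close to $(\psi(0),\phi(0))$, so $u=-2\log\phi$ extends too.
\item[(b)] On the side $iJ$, $\dot\phi$ is bounded in $H^{k+3/2}$ and $\phi$ is bounded in $H^{r+3/2}$.
\item[(c)] The maps $u,m:(0,T)\to H^r$ are real analytic.
\end{enumerate}
\end{lem}

\begin{proof}
We use Kato's device of bounding a time derivative and contracting in $L^2$ \cite{Ka}. Write $\Psi=(\psi,\phi)$ and $N(\Psi)=(N^\psi,N^\phi)=\frac12F(x,\psi\phi)\Psi$. Take $\psi_0=\psi(0)$ and $\phi_\delta=\phi(\delta)$ from the given solution.

Let $\mathcal B$ be the set of $\Psi\in C(\overline D;L^2)^2$ that are holomorphic in $D$, take these two values, and satisfy
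\[
\|\Psi(t)\|_{H^r}\le M,\qquad \|\dot\Psi(t)\|_{H^k}\le M\qquad(t\in D).
\]
It is nonempty for large $M$, and it is complete for the norm of $C(\overline D;L^2)$. By interpolation, each $\Psi\in\mathcal B$ is continuous into $H^{r-1}\subset L^\infty$, and
\[
\|\Psi(t)-(\psi_0,\phi_\delta)\|_{H^{r-1}}\le CM\delta^{1/2}.
\]
Hence for $\delta\le\delta(M)$ the function $N(\Psi)$ and the Jacobian $N'(\Psi)$ are defined and bounded in $H^{r-1}$ by a constant independent of $M$.

Integrating along straight segments, define
\begin{align*}
\tilde\psi(t)&=e^{-tP}\psi_0-\int_0^te^{-(t-s)P}N^\psi(\Psi(s))\,ds,\\
\tilde\phi(t)&=e^{-(\delta-t)P}\phi_\delta-\int_t^\delta e^{-(s-t)P}N^\phi(\Psi(s))\,ds.
\end{align*}
Every operator $e^{-\zeta P}$ here has $\operatorname{Re}\zeta\ge0$, so it has norm at most one on each $\cH^\ell$. The pair $\tilde\Psi$ is holomorphic in $D$, and
\begin{equation}\label{der}
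\begin{aligned}
\p_t\tilde\psi(t)&=-e^{-tP}\big(P\psi_0+N^\psi(\Psi(0))\big)-\int_0^te^{-(t-s)P}\p_sN^\psi(\Psi(s))\,ds,\\
\p_t\tilde\phi(t)&=e^{-(\delta-t)P}\big(P\phi_\delta+N^\phi(\Psi(\delta))\big)-\int_t^\delta e^{-(s-t)P}\p_sN^\phi(\Psi(s))\,ds.
\end{aligned}
\end{equation}
Since $H^k=\cH^k$, this gives $\|\p_t\tilde\Psi\|_{H^k}\le C(1+\delta M)$. The identities
\begin{equation}\label{ell}
P\tilde\psi=-\p_t\tilde\psi-N^\psi(\Psi),\qquad P\tilde\phi=\p_t\tilde\phi-N^\phi(\Psi)
\end{equation}
give a bound of the same form for $\|\tilde\Psi\|_{\cH^r}$. Choose $M$ large and then $\delta$ small. The map $\Psi\mapsto\tilde\Psi$ then preserves $\mathcal B$ and has Lipschitz constant $C\delta<1$ in $C(\overline D;L^2)$. The same $L^2$ estimate on $[0,\delta]$ shows that its fixed point extends the given solution.

At the fixed point, \eqref{der} is a linear system for $\dot\Psi$ with coefficients in $C(\overline D;H^{r-1})$. Its Neumann series converges in $C(\overline D;H^k)$. Together with \eqref{ell}, this proves (a).

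For $t\in iJ$, the second line of \eqref{der} involves only $e^{-\zeta P}$ with $|\arg\zeta|\le\pi/4$, and $|\delta-t|\ge\delta$. In this sector the norm of $e^{-\zeta P}:\cH^k\to\cH^{k+3/2}$ is $O(|\zeta|^{-3/4})$, which is integrable. This bounds $\dot\phi$, and elliptic regularity in \eqref{ell} bounds $\phi$. Thus (b) holds.

Finally, we may start from any $t_0\in[0,T)$ in place of $0$, with $\delta$ locally uniform in $t_0$. This gives (c).
\end{proof}

\section{A-priori estimates and analysis of the linearized system}

Since $F$ does not depend on time, $(\dot\psi,\dot\phi)$ solves the linearization of \eqref{HC}. In particular,
\begin{equation}\label{lin}
(\p_t+P+V)\dot\psi+W\dot\phi=0,\qquad V=Q(x,m),\quad Q=\tfrac12\p_m(mF),\quad W=\tfrac12\psi^2\p_mF(x,m).
\end{equation}
By \eqref{der}, this holds in the Duhamel sense along $iJ$. There it is a Schr\"odinger equation, with $V,W$ continuous into $H^r$ and $W\dot\phi$ bounded in $H^{k+3/2}$. We also have
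\begin{equation}\label{init}
\phi(0)\dot\psi(0)-\Delta m_0\in H^{k+1},
\end{equation}
by $m_0=\psi(0)\phi(0)$, \eqref{HC} and Lemma~\ref{lem:ext}(b).

\subsection{Wave packet estimates}

Fix $\chi\in C_c^\infty(\R^n)$ equal to one near $0$. For $z=(y,\xi)\in X\times(\R^n\setminus0)$ and small $h>0$, set
\[
e_z(x)=(\pi h)^{-n/4}\chi\Big(\frac{x-y}{h^{1/4}}\Big)\exp\Big(\frac{i\xi\cdot(x-y)}h-\frac{|x-y|^2}{2h}\Big),\qquad e_z^\sigma=e^{-ih\sigma P}e_z.
\]
Let $\gamma_z(\sigma)$ be the ray issued from $y$ with velocity $2\xi$ and reflected specularly at $\p X$. Let $z(\sigma)$ be the corresponding point of phase space. A finite ray is \emph{transversal} if its endpoints lie in $X$ and it has finitely many reflections, none of them tangential.

For a function $a$ on a relatively compact open subset $\Xi$ of phase space, put
\[
|a|_\Xi=\Big(h^{-n}\int_\Xi|a(z)|^2dz\Big)^{1/2}\ \text{(periodic case)},\qquad |a|_\Xi=\sup_\Xi|a|\ \text{(reflecting case)}.
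\]

\begin{defi}
A function $v\in C(iJ;L^2)$ has \emph{order $\ell$ at} $(\tau_0,z_0)$ if, for some neighbourhood $\Xi$ of $z_0$,
\[
|\ip{v(i\tau)}{e_z}|_\Xi=O(h^\ell)\qquad\text{as }h\to0,
\]
uniformly for $\tau$ near $\tau_0$. It is \emph{quiet} at $(\tau_0,z_0)$ if it has order $k+\e$ there.
\end{defi}

These conditions are open in $(\tau_0,z_0)$ and local in $x$.

We recall the description of $e^\sigma_z$ along a transversal ray $\gamma_{z_0}|_{[0,L]}$, for $z$ near $z_0$. Up to $O(h^\infty)$ in $L^2(X)$, it is a sum of Gaussian beams $h^{-n/4}\alpha e^{i\Theta/h}$, one for each leg of the ray. The amplitude $\alpha$ is bounded with all derivatives and is supported near the leg, which is prolonged slightly beyond $\p X$. If $(x_\sigma,\xi_\sigma)$ is the motion along that leg, the smooth phase satisfies $\nabla_x\Theta=\xi_\sigma$ at $x_\sigma$ and $\operatorname{Im}\Theta\ge c|x-x_\sigma|^2$.

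On the torus this is an explicit formula. With a wall it is the standard construction of reflected beams \cite{Ra,KKL}. One solves $\p_\sigma\Theta+|\nabla\Theta|^2=0$ and the transport equations to infinite order on each leg, and matches Taylor series at the reflections to satisfy the Neumann condition. Unitarity of $e^{-ih\sigma P}$ controls the error. In particular, for every $p$,
\begin{equation}\label{beam}
\big\||x-\gamma_z(\sigma)|\,e_z^\sigma\big\|_{L^2}\le Ch^{1/2},\qquad |\ip{e_z^L}{e_{z'}}|\le C_p\big(1+h^{-1/2}|z'-z(L)|\big)^{-p}.
\end{equation}

\begin{lem}\label{lem:packet}
Let $\gamma_{z_0}|_{[0,L]}$ be transversal. For a small neighbourhood $\Xi$ of $z_0$, the following hold uniformly in $\sigma\in[0,L]$.
\begin{enumerate}
\item[(a)] $|\ip v{e_z^\sigma}|_\Xi\le C_\ell h^\ell\|v\|_{\cH^\ell}$ for $\ell\ge0$.
\item[(b)] $\big|\ip{\kappa v}{e_z^\sigma}-\kappa(\gamma_z(\sigma))\ip v{e_z^\sigma}\big|_\Xi\le Ch^{k+\e}\|\kappa\|_{H^r}\|v\|_{H^k}$.
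\item[(c)] If $v$ has order $\ell$ at $(\tau_0,z_0(L))$, then $|\ip{v(i\tau)}{e_z^L}|_\Xi=O(h^\ell)$ uniformly for $\tau$ near $\tau_0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By unitarity we may take $\sigma=0$. In the reflecting case, use the bound $\|e_z\|_{H^{-\ell}(\R^n)}=O(h^\ell)$. In the periodic case, Parseval's identity in $y$ gives, for $E\Subset\R^n\setminus0$,
\begin{equation}\label{pars}
|\ip v{e_z}|_{X\times E}^2=c_n\sum_{j\in\mathbb Z^n}|\hat v(j)|^2\,h^{-n/2}\int_Ee^{-|hj-\xi|^2/h}d\xi+O(h^\infty)\|v\|_{L^2}^2,
\end{equation}
and (a) follows.

(b) We first bound the left side by $Ch^{1/2}\|\kappa\|_{C^1}\|v\|_{L^2}$. In the reflecting case this follows from \eqref{beam}. In the periodic case put $y'=\gamma_z(\sigma)$. Up to a unimodular factor, $e_z^\sigma$ is $e^{i\xi\cdot x/h}$ times a Gaussian of width $h^{1/2}$ centred at $y'$, whose shape does not depend on $\xi$. The bound follows from Plancherel's theorem in $\xi$ at fixed $y'$, followed by integration in $y'$.

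Now split $v=v'+v''$, where $v'$ is the spectral projection of $v$ onto $P^{1/2}\le h^{-1+1/(4r)}$. Then
\[
\|v''\|_{L^2}\le Ch^{k-1/4}\|v\|_{H^k},\qquad \|v'\|_{H^{k+1/4}}\le Ch^{-1/4+1/(16r)}\|v\|_{H^k}.
\]
Apply the preceding bound to $v''$, and apply (a) with $\ell=k+\frac14$ to $v'$ and $\kappa v'$.

(c) Let $\Xi'$ be a neighbourhood of $z_0(L)$ on which the order estimate holds. For $z$ near $z_0$, the resolution of the identity by Gaussian packets gives
\[
e_z^L=(2\pi h)^{-n}\int_{\Xi'}\ip{e_z^L}{e_{z'}}\,e_{z'}\,dz'+O_{L^2}(h^\infty).
\]
By \eqref{beam} and Schur's test, the kernel $h^{-n}|\ip{e_z^L}{e_{z'}}|$ defines operators that are uniformly bounded on both $L^2$ and $L^\infty$.
\end{proof}

Two consequences will be used repeatedly. First, if $v(i\tau)$ is microlocally bounded in $H^\ell$ at $z_0$ for $\tau$ near $\tau_0$, then $v$ has order $\ell$ at $(\tau_0,z_0)$. Indeed, for a compactly supported microlocal cutoff $A$ equal to the identity near $z_0$, we have $(1-A)^*e_z=O(h^\infty)$, and (a) applies to $Av$. Second, by (b), if $v$ is quiet and bounded in $H^k$, and $\kappa$ is bounded in $H^r$, then $\kappa v$ is quiet.

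\begin{lem}\label{lem:prop}
Let $v,g\in C(iJ;H^k)$ satisfy $\p_tv+Pv+g=0$ along $iJ$, and let $\gamma_{z_0}|_{[0,L]}$ be transversal. Then, for $\tau$ near $\tau_0$ and $0\le\sigma\le L$,
\begin{equation}\label{duh}
\ip{v(i\tau+ih\sigma)}{e_z^\sigma}-\ip{v(i\tau)}{e_z}=-ih\int_0^\sigma\ip{g(i\tau+ihs)}{e_z^s}\,ds,
\end{equation}
and this is $O(h^{k+1})$ in the norm $|\cdot|_\Xi$. If $v$ is quiet at $(\tau_0,z_0(L))$, then it is quiet at $(\tau_0,z_0)$.
\end{lem}

\begin{proof}
The identity is Duhamel's formula. The other claims follow from Lemma~\ref{lem:packet}(a) and (c).
\end{proof}

\subsection{Probing modes generated by a rough initial distribution}

\begin{prop}\label{prop:rough}
There is a dense $G_\delta$ set $\mathcal R\subset\mathcal M$, given by \eqref{rough} in the periodic case, with the following property. For every $F\in\mathcal A$ and every regular equilibrium with $m_0\in\mathcal R$, the function $\dot\psi$ is quiet at no point.
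\end{prop}

\begin{proof}
\emph{Periodic case.} It suffices to impose \eqref{rough} for countably many cones. For each cone, the set where the sum is at most a given integer is closed. It has empty interior, as one sees by adding $|j|^{-r-\e/4}\cos(j\cdot x)$ with $j$ large in the cone. So $\mathcal R$ is a dense $G_\delta$.

Suppose that $\dot\psi$ is quiet at $(\tau_0,y_0,\xi_0)$. By openness we may assume that the components of $\xi_0$ are rationally independent. Every ray with direction $\xi_0$ passes arbitrarily close to $y_0$, so by Lemma~\ref{lem:prop} the function $\dot\psi$ is quiet at $(\tau_0,y,\xi_0)$ for every $y$. Compactness and \eqref{pars} give a ball $E$ around $\xi_0$ such that $v=\dot\psi(i\tau_0)$ satisfies
\[
\sum_{hj\in E}|\hat v(j)|^2=O(h^{2k+2\e}).
\]
Sum over a geometric sequence of $h$ with ratio close to one. We obtain $Av\in H^{k+\e/2}$ for a Fourier multiplier $A$ of order zero whose symbol equals one at large frequencies in a cone around $\xi_0$.

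By \eqref{lin} and (B1), $(\p_t+P+V)A\dot\psi$ is bounded in $H^{k+1}$ on $iJ$. This Schr\"odinger equation is well posed in $H^{k+\e/2}$ in both time directions, so $A\dot\psi(0)\in H^{k+\e/2}$. Then \eqref{init} and (B1) give $A\Delta m_0\in H^{k+\e/2}$, which contradicts \eqref{rough}.

\emph{Reflecting case.} For rational $\tau$ and any potential $q\in C([-|\tau|,|\tau|];H^r)$, let $S_q(\tau)$ be the propagator from $0$ to $\tau$ of $\p_\tau v=-i(P+q)v$. Let $\mathfrak S$ be the set of all operators $v\mapsto S_q(\tau)(\beta v)$, where $\beta\in H^r$ is positive on $\overline X$. By the Dyson series, these operators are invertible on $H^k$ and on $H^{k+1/4}$, and they depend continuously on $(q,\beta)$ in the operator norm of $H^k$. Hence $\mathfrak S$ contains a norm-dense sequence $(S_j)$, which depends only on $X$ and $r$.

Fix a countable dense set of points $z$ of phase space, and constants $c_z$ with $\|e_z\|_{H^k}\le c_zh^{-k}$. Let $\mathcal V_{j,z,l}$ be the set of $m_0\in\mathcal M$ for which there are $h<1/l$ and a decomposition $\Delta m_0=g+h^{\e/2}v$ with
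\[
\|g\|_{H^{k+1/4}}\le h^{-1/8},\qquad \|v\|_{H^k}<5c_z\|S_j^{-1}\|,\qquad |\ip{S_jv}{e_z}|>h^k.
\]
This set is open, because a small change of $m_0$ can be absorbed in $v$.

To see that it is dense, let $m_*\in\mathcal M$ be a finite sum of eigenfunctions of $P$. Since $\|e_z\|_{L^2}\to1$, for small $h$ either the real or the imaginary part $v$ of $4h^kS_j^{-1}e_z$ satisfies the last two inequalities. Let $[v]$ be its mean. Then
\[
m_*-h^{\e/2}P^{-1}(v-[v])
\]
belongs to $\mathcal V_{j,z,l}$ for small $h$ and tends to $m_*$ in $\cH^r$. We define $\mathcal R=\bigcap_{j,z,l}\mathcal V_{j,z,l}$.

Let $m_0\in\mathcal R$, let $\tau\in J$ be rational, and let $z$ be one of the chosen points. By \eqref{lin} and \eqref{init}, there is $S\in\mathfrak S$ with
\[
\dot\psi(i\tau)-S\Delta m_0\in H^{k+1/4}.
\]
Choose $S_j$ so close to $S$ that $\|S-S_j\|\,\|S_j^{-1}\|$ is small. By Lemma~\ref{lem:packet}(a), the functions $v$ in the definition of $\mathcal V_{j,z,l}$ then satisfy $|\ip{Sv}{e_z}|\ge\frac12h^k$. Letting $l\to\infty$, we obtain a sequence $h\to0$ along which
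\[
|\ip{\dot\psi(i\tau)}{e_z}|\ge\tfrac12h^{k+\e/2}-Ch^{k+1/8}.
\]
Thus $\dot\psi$ is not quiet at $(\tau,z)$. These points are dense and the quiet set is open, so the quiet set is empty.
\end{proof}

Let $\mathcal K(B)$ denote the algebra of continuous functions on $B\times\overline D$ that are holomorphic in $t\in D$ and bounded in $H^r(B)$ on $iJ$. By Schwarz reflection, if such a function vanishes at $(x,i\tau)$ for all $\tau$ in an interval, then it vanishes on $\{x\}\times\overline D$. From now on a prime denotes $\p_m$.

\begin{lem}\label{lem:rules}
Consider a regular equilibrium with $m_0\in\mathcal R$, and a ball $B$.
\begin{enumerate}
\item[(a)] Let $\kappa\in\mathcal K(B)$ and $\eta\ne0$. If $\kappa\dot\psi$ is quiet on $J\times B\times\{\eta\}$, then $\kappa=0$.
\item[(b)] Let $Z\in\mathcal K(B)^n$. If $Z\cdot\nabla m$ is bounded in $H^{r-1/2}(B)$ on $iJ$, then $Z=0$.
\item[(c)] Let $\Phi\in\mathcal A$. If $\Phi(x,m(x,t))$ is independent of $x$ on $B\times D$, then $\Phi$ is constant on $B\times(0,\infty)$.
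\end{enumerate}
\end{lem}

\begin{proof}
(a) If $\kappa(x,i\tau)\ne0$, multiplication by $1/\kappa$ shows that $\dot\psi$ is quiet at $(\tau,x,\eta)$. This contradicts Proposition~\ref{prop:rough}.

(b) Write $m=\psi\phi$ and differentiate $Z\cdot\nabla m$ in $x_j$. By Lemma~\ref{lem:ext}(b), the function $\phi Z\cdot\nabla\p_j\psi$ is bounded in $H^{k+1/2}(B)$, and is therefore quiet.

Up to $O(h^\infty)$ we have $\p_j\p_le_z=-h^{-2}\xi_j\xi_le_z+h^{-3/2}\tilde e_z$, where $\tilde e_z$ is $e_z$ times a polynomial in $(x-y)/\sqrt h$ with bounded coefficients. The proof of Lemma~\ref{lem:packet}(a) applies to $\tilde e_z$. Since $\Delta\psi-\dot\psi$ is bounded in $H^r$, we get
\[
\ip{\p_j\p_l\psi}{e_z}=\xi_j\xi_l|\xi|^{-2}\ip{\dot\psi}{e_z}+O(h^{k+1/2})
\]
in the norm $|\cdot|_\Xi$. Lemma~\ref{lem:packet}(b) now gives
\[
\big|\phi(y,i\tau)\,(Z(y,i\tau)\cdot\xi)\,\xi_j\,\ip{\dot\psi(i\tau)}{e_z}\big|_\Xi=O(h^{k+\e})
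\]
for every $j$. Hence $\dot\psi$ is quiet wherever $Z\cdot\xi\ne0$, and so $Z=0$.

(c) The function $\p_t[\Phi(x,m)]=\Phi'\phi\dot\psi+\Phi'\psi\dot\phi$ is bounded and constant in $x$, so it is quiet. The term containing $\dot\phi$ is quiet too. By (a), $\Phi'(x,m)=0$ on $B\times D$. Repeating the argument shows that all $m$-derivatives of $\Phi$ vanish at $(x,m(x,t))$. By analyticity $\Phi$ does not depend on $m$, and by hypothesis it then does not depend on $x$.
\end{proof}

If $F$ is nondegenerate, neither $Q'$ nor $F'$ vanishes identically on any $B\times(0,\infty)$. Part (c) therefore gives
\begin{equation}\label{dense}
Q'(x,m)\ne0\ \text{ and }\ F'(x,m)\ne0\quad\text{on dense open subsets of }X\times D\text{ and of }X\times iJ.
\end{equation}

\section{Proof of Theorem \ref{thm}}

Consider two regular equilibria, with $F_1$ nondegenerate and $m_1(\cdot,0)\in\mathcal R$. Extend both to the same triangle $D$, and put
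\[
w=\psi_1-\psi_2,\qquad f=V_1-V_2,\qquad U=u_1-u_2.
\]
The functions $F_j,Q_j$ and their derivatives are evaluated at $(x,m_j)$ unless stated otherwise. We begin with three lemmas.

\begin{lem}\label{lem:xray}
Let $\gamma_{z_0}|_{[0,L]}$ be transversal. If $\dot w$ has order $k+1+\e$ at both $(\tau_0,z_0)$ and $(\tau_0,z_0(L))$, then
\[
\int_0^Lf(\gamma_{z_0}(\sigma),i\tau_0)\,d\sigma=0.
\]
\end{lem}

\begin{proof}
All estimates below are in the norm $|\cdot|_\Xi$, uniformly for $\tau$ near $\tau_0$. By \eqref{lin},
\[
(\p_t+P)\dot w+g=0,\qquad g=f\dot\psi_1+V_2\dot w+(W_1\dot\phi_1-W_2\dot\phi_2),
\]
and the bracket is bounded in $\cH^{k+1/4}$. At the time $i\tau+ih\sigma$, Lemma~\ref{lem:prop} gives
\[
\ip{\dot w}{e_z^\sigma}=O(h^{k+1}),\qquad \ip{\dot\psi_1}{e_z^\sigma}=\ip{\dot\psi_1(i\tau)}{e_z}+O(h^{k+1}).
\]
By Lemma~\ref{lem:packet}(a) and (b), it follows that
\[
\ip{g(i\tau+ih\sigma)}{e_z^\sigma}=f(\gamma_z(\sigma),i\tau+ih\sigma)\,\ip{\dot\psi_1(i\tau)}{e_z}+O(h^{k+\e}).
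\]
Insert this in \eqref{duh} with $v=\dot w$ and $\sigma=L$. The left side is $O(h^{k+1+\e})$ by hypothesis and Lemma~\ref{lem:packet}(c). Therefore
\[
\ip{\dot\psi_1(i\tau)}{e_z}\int_0^Lf(\gamma_z(\sigma),i\tau+ih\sigma)\,d\sigma=O(h^{k+\e}).
\]
The integral is continuous in $(\tau,z,h)$. If it were nonzero at $(\tau_0,z_0,0)$, then $\dot\psi_1$ would be quiet at $(\tau_0,z_0)$, contrary to Proposition~\ref{prop:rough}.
\end{proof}

The next lemma is where the nonlinearity enters. It turns agreement of singularities in a single direction into exact equality.

\begin{lem}\label{lem:local}
Let $B$ be a ball and let $\eta\ne0$. Suppose that on $J\times B\times\{\eta\}$ the function $\dot w$ is quiet and $\dot f$ is microlocally in $H^{k+3/2}$, locally uniformly in $\tau$. Then $w=0$ and $U$ is constant on $B\times\overline D$.
\end{lem}

\begin{proof}
Since $\dot w,\dot\phi_1,\dot\phi_2$ are quiet, Lemma~\ref{lem:rules}(a) gives the following rule for $\kappa_1,\dots,\kappa_4\in\mathcal K(B)$:
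\begin{equation}\label{rule}
\kappa_1\dot\psi_1-\kappa_2\dot\psi_2+\kappa_3\dot\phi_1+\kappa_4\dot\phi_2\ \text{ is quiet on }J\times B\times\{\eta\}\quad\Longrightarrow\quad\kappa_1=\kappa_2.
\end{equation}
Applied to $\dot f=Q_1'\dot m_1-Q_2'\dot m_2$, it gives the first of the identities
\begin{equation}\label{id}
Q_1'\phi_1=Q_2'\phi_2=:\kappa,\qquad Q_1''\phi_1^2=Q_2''\phi_2^2.
\end{equation}
Applied to the time derivative of the first identity, it gives the second.

\emph{The effective potentials agree.} By \eqref{id},
\[
\kappa\dot w=\dot f-Q_1'\psi_1\dot\phi_1+Q_2'\psi_2\dot\phi_2.
\]
The right side is microlocally in $H^{k+3/2}$ in the direction $\eta$. By (B2), $\dot w$ has order $k+1+\e$ at each $(\tau,x,\eta)$ with $\kappa(x,i\tau)\ne0$. Apply Lemma~\ref{lem:xray} to arbitrarily short segments issued from such an $x$ in the direction $\eta$. This gives $f(x,i\tau)=0$. By \eqref{dense}, $f=0$ on $B\times iJ$, and hence on $B\times\overline D$.

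\emph{The function $U$ is independent of time.} From $\dot f=0$, \eqref{id} and \eqref{dense} we obtain
\begin{equation}\label{mu}
\dot m_1/\phi_1=\dot m_2/\phi_2=:\mu\qquad\text{on }B\times D.
\end{equation}
For $j=1,2$ we then have $\dot\kappa=Q_j''\phi_j^2\mu+\kappa\dot\phi_j/\phi_j$. The second identity in \eqref{id} yields $\dot\phi_1/\phi_1=\dot\phi_2/\phi_2$, that is, $\dot U=0$. Both equilibria are smooth in $X\times(0,T)$ by interior parabolic regularity, so $U=U(x)$ is smooth on $\overline B$.

\emph{The function $U$ is constant.} Let $\mathcal L=\nabla U\cdot\nabla$. Subtracting the two Hamilton--Jacobi equations gives
\begin{equation}\label{HJ}
F_1(x,m_1)-F_2(x,m_2)=\mathcal Lu_1-\Delta U-\tfrac12|\nabla U|^2.
\end{equation}
Its time derivative is $F_1'\dot m_1-F_2'\dot m_2=\mathcal L\dot u_1$. By Lemma~\ref{lem:ext}(b), the right side is bounded in $H^{k+1/2}(B)$ on $iJ$. So \eqref{rule} gives
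\begin{equation}\label{Fp}
F_1'\phi_1=F_2'\phi_2.
\end{equation}
By \eqref{mu} and \eqref{Fp}, $\mathcal L\dot u_1=0$. Thus $\mathcal Lu_1$ is independent of time, and it is smooth because it equals its value at a real positive time.

Now apply $\mathcal L$ to the Hamilton--Jacobi equation for $u_1$:
\[
\mathcal L\big[F_1(x,m_1)\big]=[\Delta,\mathcal L]u_1-\Delta(\mathcal Lu_1)+\tfrac12\mathcal L|\nabla u_1|^2.
\]
On $iJ$ the function $u_1$ is bounded in $H^{r+3/2}$, and $[\Delta,\mathcal L]$ has order two. Hence the right side is bounded in $H^{r-1/2}(B)$, and so is $F_1'\nabla U\cdot\nabla m_1$. Lemma~\ref{lem:rules}(b) gives $F_1'\nabla U=0$, and \eqref{dense} gives $\nabla U=0$.

Finally, \eqref{HJ} now reads $F_1(x,m_1)=F_2(x,m_2)$. With \eqref{Fp} this gives
\[
0=2f=m_1F_1'-m_2F_2'=F_1'\phi_1w.
\]
By \eqref{dense}, $w=0$.
\end{proof}

Let $K$ be the largest open subset of $X$ on which $w$ vanishes for all $t\in\overline D$. Lemma~\ref{lem:xray}, applied to short segments in $K$, shows that $f=0$ on $K\times\overline D$. Lemma~\ref{lem:local} then shows that
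\begin{equation}\label{Uconst}
U\text{ is locally constant on }K\times\overline D.
\end{equation}

For $|\theta|=1$, let $\Gamma_{x,\theta}(s)$ be the unit speed ray with position $x$ and direction $\theta$ at $s=0$. We call $(x_0,\theta_0)$ \emph{good} if there are $L_1,L_2>0$ with the following properties.
\begin{itemize}
\item The ray $\Gamma_{x_0,\theta_0}|_{[-L_1,L_2]}$ is transversal and has both endpoints in $K$.
\item It has no point conjugate to $x_0$. That is, the map $(s,\theta)\mapsto\Gamma_{x_0,\theta}(s)$ has invertible differential at $(s,\theta_0)$ for every $s\in[-L_1,L_2]\setminus\{0\}$. At a reflection this is required of both adjacent legs.
\end{itemize}
Goodness is an open condition. The second requirement is automatic when there is no reflection.

\begin{lem}\label{lem:grow}
\begin{enumerate}
\item[(a)] Let $(x_0,\theta_0)$ be good. If a transversal ray issued from $x_0$ in a direction $\eta\perp\theta_0$ ends in $K$, then $x_0\in K$.
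\item[(b)] Let $\mathcal C\subset X$ be open and connected, with $\mathcal C\cap K\neq\emptyset$. If every point of $\mathcal C$ has a good direction, then $\mathcal C\subset K$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $x$ near $x_0$, the ray from $x$ in the direction $\eta$ also ends in $K$. By Lemma~\ref{lem:prop}, $\dot w$ is quiet on $J\times B\times\{\eta\}$ for a small ball $B$ around $x_0$.

By Lemma~\ref{lem:xray}, $f(\cdot,i\tau)$ integrates to zero over $\Gamma_{x,\theta}|_{[-L_1,L_2]}$ for all $\tau\in J$ and all $(x,\theta)$ near $(x_0,\theta_0)$. Take a smooth function $\chi_1\ge0$ on the sphere, supported near $\theta_0$, with $\chi_1(\theta_0)>0$. After shrinking $B$,
\[
\int\chi_1(\theta)\int_{-L_1}^{L_2}f(\Gamma_{x,\theta}(s),i\tau)\,ds\,d\theta=0\qquad(x\in B).
\]
Split the left side as $Af+Rf$, using a cutoff in $s$ that has small support and equals one near $s=0$. The operator $A$ is a convolution whose kernel is homogeneous of degree $1-n$ near the origin and smooth elsewhere. It is a pseudodifferential operator of order $-1$ with principal symbol
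\[
\frac{2\pi}{|\xi|}\int_{\{|\theta|=1,\ \theta\perp\xi\}}\chi_1(\theta)\,d\theta,
\]
where the integral is a sum over two points if $n=2$. This symbol is positive at $\xi=\eta$.

To study $R$, extend $f$ by zero outside $X$, and prolong each leg slightly beyond the wall, with a smooth cutoff. We may also cut off smoothly at the two ends of the ray, since $f=0$ in $K$. There are no conjugate points, so after a partition of unity in $s$ we may use the point of the prolonged leg as the variable of integration. This gives
\[
Rf(x)=\int_XR(x,y)f(y)\,dy
\]
with a smooth kernel that does not depend on $\tau$.

Differentiating in $\tau$, we find that $A\dot f=-R\dot f$ is bounded in $C^\infty(B)$. By ellipticity, $\dot f$ is microlocally smooth on $B\times\{\eta\}$, uniformly in $\tau$. Lemma~\ref{lem:local} gives $B\subset K$.

(b) Suppose not. Then $\mathcal C$ contains a point of $\p K$. Take $p\in K$ very close to that point, and let $x_0\in\mathcal C$ be a nearest point to $p$ outside $K$. The open ball with centre $p$ and radius $|p-x_0|$ lies in $K$.

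The good directions at $x_0$ form a nonempty open set, so one of them, $\theta_0$, is not parallel to $p-x_0$. Choose $\eta\perp\theta_0$ with $\eta\cdot(p-x_0)>0$. The ray from $x_0$ in the direction $\eta$ enters the ball at once. Part (a) gives $x_0\in K$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
For $c=(c_0,c_1)\in\R^2$, let $K_c$ be the set $K$ obtained after applying \eqref{gauge} to the second game. Thus $K_c$ is the largest open set on which $\psi_1=e^{(c_0-c_1t)/2}\psi_2$. These sets are pairwise disjoint, and the preceding lemmas apply to each of them. We proceed in four steps.

\medskip
\noindent\textbf{Step I. The window.} By Lemma~\ref{lem:ext} and analytic continuation, $m_1=m_2$ on $\omega\times\overline D$. On a ball $B\subset\omega$, the difference of the Fokker--Planck equations is
\[
\nabla U\cdot\nabla m_1=-m_1\Delta U.
\]
By Lemma~\ref{lem:ext}(b), we have $\nabla U\in\mathcal K(B)^n$, and the right side is bounded in $H^{r-1/2}(B)$ on $iJ$. Lemma~\ref{lem:rules}(b) gives $\nabla U=0$.

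The Hamilton--Jacobi equations now give $(F_1-F_2)(x,m_1)=-\dot U(t)$. By Lemma~\ref{lem:rules}(c), $F_1-F_2$ equals a constant $c_1$ on $B\times(0,\infty)$. Hence $U=c_0-c_1t$ on $B$, and $B\subset K_c$. At this stage $c$ may depend on $B$.

\medskip
\noindent\textbf{Step II. The hull.} Consider a segment in $X$ with both endpoints in $K_c$. Each point of a thin neighbourhood of it lies on a parallel segment with endpoints in $K_c$, and so has a good direction. By Lemma~\ref{lem:grow}(b), the segment lies in $K_c$.

Next, no segment in $X$ joins two different sets $K_c$. To see this, normalize so that the segment runs from $K_c$ to $K_{(0,0)}$. By Lemma~\ref{lem:prop}, $\dot w$ is quiet at its initial point and direction, for every $\tau\in J$. Near that point
\[
w=\big(1-e^{(c_1t-c_0)/2}\big)\psi_1.
\]
Proposition~\ref{prop:rough} forces the bracket to vanish on $iJ$, so $c=(0,0)$.

It follows that $\bigcup_cK_c$ contains $\omega$ and every segment in $X$ whose endpoints it contains. Hence it contains $\widehat\omega$, and each component of $\widehat\omega$ lies in a single $K_c$. On the torus this already gives $K_c=X$ for some $c$.

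\medskip
\noindent\textbf{Step III. Strictly convex domains.} Let $X$ be strictly convex, and normalize so that $K=K_{(0,0)}$ is nonempty. By Step II, $K$ is convex. We show that $K=X$.

We use rays that hit the wall perpendicularly and retrace their path. Suppose that $y\in\p X$, $d>0$ and $y-d\nu(y)\in K$. Let $x=y-a\nu(y)$ with $0<a<d$. The ray through $(x,\nu(y))$ runs from $y-d\nu(y)$ to $y$ and back. Let $\varkappa_j$ be the principal curvatures at $y$. Varying the direction at $x$ in the $j$th principal direction displaces the reflected ray, at distance $b$ from the wall, at the rate $a+b-2\varkappa_jab$; this is the mirror equation. Hence $(x,\nu(y))$ is good provided that
\begin{equation}\label{mirror}
a+b-2\varkappa_jab>0\qquad\text{for all }j\text{ and all }0\le b\le d.
\end{equation}

We first show that $K$ reaches the wall. Take $p\in K$ and a nearest point $y_0\in\p X$. The curvatures at $y_0$ are at most $|p-y_0|^{-1}$. Choose $d$ slightly smaller than $|p-y_0|$. For $y$ in a small connected open neighbourhood $\Sigma_0\subset\p X$ of $y_0$, we have $y-d\nu(y)\in K$ and $\varkappa_j(y)d<1$. Then \eqref{mirror} holds for all $0<a<d$. Lemma~\ref{lem:grow}(b) applies to the open connected set
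\[
\{y-a\nu(y):\ y\in\Sigma_0,\ 0<a<d\}.
\]
Consequently $K$ contains all points of $X$ sufficiently close to $y_0$.

Suppose now that $K\ne X$. Since $K$ is open and convex,
\[
d_*=\max_{\overline X}\dist(\cdot,K)>0.
\]
Choose a compact convex set $K'\subset K$ with $\dist(\cdot,K')<d_*$ on $\overline K$. Let $y_1\in\overline X$ maximize the distance to $K'$. This distance is at least $d_*$, so $y_1\notin\overline K$. Let $q\in K'$ be the point nearest to $y_1$. The function $\dist(\cdot,K')$ is differentiable at $y_1$, with gradient $(y_1-q)/|y_1-q|$. By maximality, $y_1\in\p X$ and this gradient is $\nu(y_1)$. Thus $q=y_1-d_1\nu(y_1)\in K$, with $d_1=|y_1-q|$.

Put $x_a=y_1-a\nu(y_1)$. For small $a>0$ we have $2\varkappa_ja<1$, so \eqref{mirror} holds and $(x_a,\nu(y_1))$ is good.

It remains to join $x_a$ to $K$ by a ray orthogonal to $\nu(y_1)$. Let $\eta$ be the initial direction of a geodesic of $\p X$ from $y_1$ to $y_0$. In a strictly convex domain, the ray $\Gamma_{x_a,\eta}$ has only transversal reflections, finitely many on each bounded interval. As $a\to0$ it converges to this geodesic uniformly on bounded intervals. This is the classical approximation of gliding rays by reflected rays \cite[Section 24.3]{Ho}. For small $a$ the ray therefore passes close to $y_0$, and so enters $K$.

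Lemma~\ref{lem:grow}(a) gives $x_a\in K$ for all small $a$. Hence $y_1\in\overline K$, a contradiction.

\medskip
\noindent\textbf{Step IV. The running cost.} In every case $Y$ lies in a single $K_c$. After applying \eqref{gauge} to the second game, we may assume that $Y\subset K$. By \eqref{Uconst}, $U$ is constant on $Y\times\overline D$. Step I, applied to a ball in $Y\cap\omega$, shows that this constant is zero.

Thus $\psi_1=\psi_2$ and $\phi_1=\phi_2$ on $Y\times\overline D$. By Lemma~\ref{lem:ext}(c), $(u_1,m_1)=(u_2,m_2)$ on $Y\times[0,T)$. Finally, the Hamilton--Jacobi equations give $(F_1-F_2)(x,m_1)=0$ on $Y\times D$, and Lemma~\ref{lem:rules}(c) gives $F_1=F_2$ on $Y\times(0,\infty)$. Undoing \eqref{gauge} proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bo} J.-M. Bony, \emph{Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires}, Ann. Sci. \'Ecole Norm. Sup. 14 (1981), 209--246.

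\bibitem{CP} P. Cardaliaguet and A. Porretta, \emph{An introduction to mean field game theory}, in Mean Field Games, Lecture Notes in Math. 2281, Springer, 2020.

\bibitem{EW} V. Enss and R. Weder, \emph{The geometrical approach to multidimensional inverse scattering}, J. Math. Phys. 36 (1995), 3902--3921.

\bibitem{Fe} A. Feizmohammadi, \emph{Reconstruction of 1-D evolution equations and their initial data from one passive measurement}, arXiv:2501.10590.

\bibitem{FK} A. Feizmohammadi and K. Krupchyk, \emph{Inverse spectral problems with sparse data and applications to passive imaging on manifolds}, arXiv:2507.22723.

\bibitem{Gu} O. Gu\'eant, \emph{Mean field games equations with quadratic Hamiltonian: a specific approach}, Math. Models Methods Appl. Sci. 22 (2012), 1250022.

\bibitem{HLO} T. Helin, M. Lassas and L. Oksanen, \emph{An inverse problem for the wave equation with one measurement and the pseudorandom source}, Anal. PDE 5 (2012), 887--912.

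\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators III}, Springer, 1985.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. 6 (2006), 221--252.

\bibitem{IY} O. Imanuvilov and M. Yamamoto, \emph{Global Lipschitz stability for an inverse coefficient problem for a mean field game system}, arXiv:2307.04025.

\bibitem{KKL} A. Katchalov, Y. Kurylev and M. Lassas, \emph{Inverse Boundary Spectral Problems}, Chapman \& Hall/CRC, 2001.

\bibitem{Ka} T. Kato, \emph{On nonlinear Schr\"odinger equations}, Ann. Inst. H. Poincar\'e Phys. Th\'eor. 46 (1987), 113--129.

\bibitem{Kl} M. V. Klibanov, \emph{A coefficient inverse problem for the mean field games system}, arXiv:2306.03349.

\bibitem{KLL} M. V. Klibanov, J. Li and H. Liu, \emph{An inverse problem with the final overdetermination for the mean field games system}, arXiv:2305.01065.

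\bibitem{La} R. Lascar, \emph{Propagation des singularit\'es des solutions d'\'equations pseudo-diff\'erentielles quasi homog\`enes}, Ann. Inst. Fourier 27 (1977), 79--123.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007), 229--260.

\bibitem{LLLZ} Y.-H. Lin, H. Liu, X. Liu and S. Zhang, \emph{Simultaneous recoveries for semilinear parabolic systems}, arXiv:2111.05242.

\bibitem{LLo} H. Liu and C. W. K. Lo, \emph{Simultaneously decoding the unknown stationary state and function parameters for mean field games}, arXiv:2501.11955.

\bibitem{LLZ} H. Liu, C. W. K. Lo and S. Zhang, \emph{Decoding a mean field game by the Cauchy data around its unknown stationary states}, arXiv:2405.18943.

\bibitem{book} H. Liu, C. W. K. Lo and S. Zhang, \emph{Inverse Problems for Mean Field Games}, arXiv:2503.14914.

\bibitem{LMZ} H. Liu, C. Mou and S. Zhang, \emph{Inverse problems for mean field games}, Inverse Problems 39 (2023), 085003.

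\bibitem{LZ} H. Liu and S. Zhang, \emph{On an inverse boundary problem for mean field games}, arXiv:2212.09110.

\bibitem{LZ2} H. Liu and S. Zhang, \emph{Inverse boundary problem for a mean field game system with probability density constraint}, arXiv:2402.13274.

\bibitem{Qu} E. T. Quinto, \emph{Singularities of the X-ray transform and limited data tomography in $\R^2$ and $\R^3$}, SIAM J. Math. Anal. 24 (1993), 1215--1225.

\bibitem{Ra} J. Ralston, \emph{Gaussian beams and the propagation of singularities}, in Studies in Partial Differential Equations, MAA Stud. Math. 23, 1982, 206--248.

\bibitem{RSWZ} K. Ren, N. Soedjak, K. Wang and H. Zhai, \emph{Reconstructing a state-independent cost function in a mean-field game model}, arXiv:2402.09297.

\bibitem{SU} P. Stefanov and G. Uhlmann, \emph{Integral geometry of tensor fields on a class of non-simple Riemannian manifolds}, Amer. J. Math. 130 (2008), 239--268.

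\bibitem{SGU} I. Swiecicki, T. Gobron and D. Ullmo, \emph{Schr\"odinger approach to mean field games}, Phys. Rev. Lett. 116 (2016), 128701.

\bibitem{Ta} M. E. Taylor, \emph{Pseudodifferential Operators and Nonlinear PDE}, Birkh\"auser, 1991.

\bibitem{survey} \emph{An excursion into inverse problems for nonlinear PDEs}, arXiv:2612.44036.

\bibitem{pass1} \emph{Recovery of the initial state and coefficients from a single passive heat trace}, arXiv:2612.40573.

\bibitem{pass2} \emph{Recovering evolution equations from a single finite-time passive boundary observation}, arXiv:2612.41718.

\end{thebibliography}

\end{document}
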